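# SHARP STEP SIZES FOR A CLASS OF MULTI-VALUED QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the retraction algorithm of Kazmi, Bhat and Khan in smooth Banach spaces. Let the constraint be a sunny nonexpansive retract translated by a $\kappa$-Lipschitz mapping, $0<\kappa<1/2$, and put $\varphi(t)=4t^2/(1-t+2t^2)$. If the operator is, after a change of variable, the identity plus a constant, then the algorithm converges for all steps in $(\varphi(\kappa),\varphi(1-\kappa))$. Examples in $\ell_p$, with $p$ large, show that neither endpoint can be improved. In particular, arbitrarily small steps may fail. For the class of strongly accretive Lipschitz operators with given constants, we find the lower endpoint asymptotically as $\kappa\to0$. We also construct uniquely solvable problems on which every constant step fails. For constraints which are not translates we give a sufficient condition, not claimed to be sharp, that does not involve the modulus of smoothness.

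*2020 Mathematics Subject Classification.* 47H06, 47J25, 49J40.

## 1. Introduction

Convergence theorems for projection and retraction methods for quasi-variational inequalities usually confine the step to an interval with a positive left endpoint. This interval comes from a contraction estimate, and it is natural to ask how much of it is necessary.

Let the operator be $a$-strongly accretive and $L$-Lipschitz, put $\tau=a/L$, and let $\nu$ be the Lipschitz constant of the retraction with respect to the state. In Hilbert spaces, Noor and Oettli [12] obtained solvability for $\nu<1-\sqrt{1-\tau^2}$, and the corresponding interval of steps is still in use, see for example [15]. Nesterov and Scrimali [11] proved unique solvability for $\nu<\tau$, and Wachsmuth [14] showed that this bound is sharp.

In Banach spaces, retraction methods were studied in [1,3]. Kazmi, Bhat and Khan [9] proved convergence for a class of multi-valued quasi-variational inequalities (MQVI) when the modulus of smoothness satisfies $\rho_E(t)\le ct^2$. In normalized form, their condition on the step $\rho$ forces $\rho a>\nu/2$ and $\nu<\tau^2/(64c)$.

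In this paper, we determine how far this can be improved for translates of a fixed set by a $\kappa$-Lipschitz mapping, $0<\kappa<1/2$, where one may take $\nu=2\kappa$. For operators $z\mapsto a(z+b)$, the steps which work in all smooth Banach spaces are given, apart from the two endpoints, exactly by
$$\frac{4\kappa^2}{1-\kappa+2\kappa^2}<\rho a<\frac{4(1-\kappa)^2}{2-3\kappa+2\kappa^2}.$$
For the class with given $a$ and $L$, the left endpoint is $(4+o(1))\kappa^2$ as $\kappa\to0$. Some step works whenever $\kappa\le\tau/50$. On the other hand, if $\tau/\sqrt2\le\kappa<\tau/(1+\tau)$, then every problem is uniquely solvable, but there is one on which no constant step works. The spaces in our examples satisfy $\rho_E(t)\le ct^2$, with $c$ depending on the parameters. For general constraints, some step works whenever $\nu\le(\tau/200)^{4/3}$.

We estimate the distances between all pairs of iterates, in the manner of Crandall and Liggett [4]. The idea of attaining such estimates in a maximum norm, with one coordinate for each pair, is due to Bravo and Cominetti [2], who used it for Krasnosel'skii–Mann iterations. Here the extremal orbit must come from the sunny nonexpansive retraction onto a convex set in a smooth space. Lemma 2.5 makes this possible.

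## 2. Preliminaries

Throughout, $E\ne\{0\}$ is a real smooth Banach space with normalized duality mapping $J$. The Hausdorff metric on the family $CB(E)$ of nonempty closed bounded sets is denoted by $H$. Let $T,A,S:E\to CB(E)$, $N:E^3\to E$ and $g:E\to E$, and let each $K(x)\subset E$ be nonempty, closed and convex. The MQVI of [9] asks for $x\in E$, $u\in T(x)$, $v\in A(x)$, $w\in S(x)$ with $g(x)\in K(x)$ and
$$\langle N(u,v,w),J(y-g(x))\rangle\ge0,\quad\forall y\in K(x).\tag{1}$$

**A special case.** We call $K$ a *moving set* if
$$K(x)=m(g(x))+C,\tag{2}$$
where $C$ is a fixed closed convex set and $m:E\to E$ is $\kappa$-Lipschitz, $0<\kappa<1/2$.

**Definition 2.1.** A mapping $G:E\to E$ is *$a$-strongly accretive* if $\langle Gz-Gz',J(z-z')\rangle\ge a\|z-z'\|^2$ for all $z,z'$. For $a=0$ it is called *accretive*.

**Definition 2.2.** A retraction $P:E\to C$ is *sunny* if $P(Px+t(x-Px))=Px$ for all $x\in E$, $t\ge0$. A vector $\xi\in E$ is *normal* to $C$ at $y\in C$ if $\langle\xi,J(y'-y)\rangle\le0$ for all $y'\in C$.

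The normal vectors at a point form a convex cone. The following conditions of [9] are in force throughout.

**(C1)** $T,A,S$ are $H$-Lipschitz with constants $\mu_1,\mu_2,\mu_3$, and $N$ is Lipschitz in its three arguments with constants $\lambda_1,\lambda_2,\lambda_3$. We put $\lambda=\sum\lambda_i\mu_i$.

**(C2)** $g$ is $\delta$-Lipschitz and $g-I$ is $k$-strongly accretive, $k>0$.

**(C3)** For some $\alpha>0$, we have $\langle f-f',J(g(x)-g(x'))\rangle\ge\alpha\|x-x'\|^2$ whenever $f\in F(x)$ and $f'\in F(x')$, where $F(x)=N(T(x)\times A(x)\times S(x))$.

**(C4)** Each $K(x)$ is the range of a sunny nonexpansive retraction $P_{K(x)}$ of $E$.

**Lemma 2.1** ([7]). *A retraction $P:E\to C$ onto a closed convex set is sunny and nonexpansive if and only if $x-Px$ is normal to $C$ at $Px$ for every $x$. In that case, $Px=y$ if and only if $y\in C$ and $x-y$ is normal to $C$ at $y$.*

**Lemma 2.2.** (a) ([6]) *A continuous $a$-strongly accretive mapping $E\to E$, $a>0$, is bijective.*

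(b) ([13]) *The fixed point set of a nonexpansive self-mapping of a uniformly smooth Banach space, if nonempty, is a sunny nonexpansive retract of the space.*

The first part of the next proof adapts an argument of He [8].

**Lemma 2.3.** *The mapping $g$ is bijective and $F$ is single-valued. Moreover, $G=F\circ g^{-1}$ is $a$-strongly accretive and $L$-Lipschitz, where $a=\alpha/\delta^2$ and $L=\lambda/(1+k)$.*

*Proof.* Since $g$ is $(1+k)$-strongly accretive, it is bijective and $g^{-1}$ is $(1+k)^{-1}$-Lipschitz. Let $f,f'\in F(x)$ and $x_t=g^{-1}(g(x)+t(f-f'))$, $t>0$. By (C1), there are $f_t\in F(x_t)$ with $f_t\to f'$ as $t\to0$. By (C3), $\langle f_t-f,J(f-f')\rangle\ge0$, and in the limit $f=f'$. Now (C1) shows that $F$ is $\lambda$-Lipschitz, and the assertions on $G$ follow from (C2) and (C3). □

We put $\tau=a/L\le1$, $K_z=K(g^{-1}z)$ and $P_z=P_{K_z}$. Then (1) says that $-Gz$ is normal to $K_z$ at $z=g(x)$. We call such a point $z$ a solution, and uniqueness refers to $z$, or equivalently to $x$.

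**Remark 2.1.** Every $a$-strongly accretive $L$-Lipschitz mapping $G$, $a>0$, arises in this way with the same constants. Take any $k>0$, $g=(1+k)I$, $T(x)=A(x)=S(x)=\{x\}$ and $N(u,v,w)=G(g(u+v+w)/3)$. Thus it suffices to describe our examples in terms of $G$, $m$ and $C$.

The special role of inequalities in two coordinates in $\ell_p$ is classical, see [5]. We write $t^{\langle p-1\rangle}=|t|^{p-1}\operatorname{sign}t$, and apply this to vectors coordinatewise.

**Lemma 2.4.** *Let $1<p<\infty$, and let $C\ne\emptyset$ be a polyhedron in $\ell_p^d$ defined by finitely many inequalities $\phi\cdot x\le c_\phi$, each involving at most two coordinates. Then $C$ is a sunny nonexpansive retract. If $y\in C$ and $\phi\cdot y=c_\phi$, then $\phi^{\langle p-1\rangle}$ is normal to $C$ at $y$.*

*Proof.* The number $\langle\phi^{\langle p-1\rangle},Jx\rangle$ has the sign of $\sum_i(\phi_ix_i)^{\langle p-1\rangle}$. This sum has at most two nonzero terms, so it has the sign of $\phi\cdot x$. The last assertion follows.

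By Lemma 2.1, it also follows that the retraction $Q_\phi$ onto the half-space $\{\phi\cdot x\le c_\phi\}$ along $\phi^{\langle p-1\rangle}$ is nonexpansive. If $x$ is fixed by the average of the $Q_\phi$ and $y\in C$, then $x-y$ is the average of the vectors $Q_\phi x-y$, each of norm at most $\|x-y\|$. Strict convexity gives $Q_\phi x=x$ for all $\phi$. Hence the fixed point set of the average is $C$, and Lemma 2.2(b) applies. □

Now let $\Omega$ be a finite set disjoint from $\mathbb Z_n$, $n\ge2$. Let $y_i\in\mathbb R^\Omega$, $i\in\mathbb Z_n$, be distinct points and $d_{ij}=\|y_i-y_j\|_\infty$. Call a triple $(i,\omega,\sigma)\in\mathbb Z_n\times\Omega\times\{\pm1\}$ *tight* if
$$\sigma(y_j(\omega)-y_i(\omega))=d_{ij}\quad\text{for some }j\ne i.$$
In $X=\mathbb R^{\Omega\cup\mathbb Z_n}$, consider the open sets
$$O_i=\{\xi:\ \xi(j)<0\ \ \forall j\in\mathbb Z_n,\ \text{ and }\ \sigma\xi(\omega)<0\text{ whenever }(i,\omega,\sigma)\text{ is tight}\}.$$

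**Lemma 2.5.** *Let $\gamma<1$ be sufficiently close to $1$, and extend $y_i$ to a point of $X$ by $y_i(j)=\gamma d_{ij}$. Then there is a polyhedron $C\subset X$ as in Lemma 2.4 which contains all the $y_i$ and has the following property. Given compact sets $\Xi_i\subset O_i$, for all sufficiently large $p$ every vector of $\Xi_i$ is normal to $C$ at $y_i$ in $(X,\|\cdot\|_p)$.*

*Proof.* Take $\gamma$ so close to $1$ that $\sigma(y_i(\omega)-y_j(\omega))\le\gamma^2d_{ij}$ for all $i$ and all triples $(j,\omega,\sigma)$ which are not tight. Define $C$ by
$$\gamma\sigma(x(\omega)-y_j(\omega))\le x(j)\quad\text{for all }(j,\omega,\sigma),\tag{3}$$
$$\sigma(x(\omega)-y_j(\omega))\le\gamma x(j)\quad\text{for all }(j,\omega,\sigma)\text{ which are not tight}.\tag{4}$$
Then every $y_i$ lies in $C$. Fix $i$, put $\pi=\gamma^{p-1}$, and denote the unit vectors by $\mathbf e_\omega,\mathbf e_j$. Lemma 2.4 gives the following normal vectors at $y_i$.

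(i) For each $j\ne i$, some inequality (3) with index $j$ is an equality. This gives a vector $\pi\sigma_j\mathbf e_{\omega_j}-\mathbf e_j$.

(ii) The inequalities (4) with $j=i$ give $\sigma\mathbf e_\omega-\pi\mathbf e_i$ whenever $(i,\omega,\sigma)$ is not tight.

(iii) Averaging the vectors given by (3) with $j=i$ and $\sigma=\pm1$, we get $-\mathbf e_i$.

Let $\xi\in\Xi_i$. Subtract the vectors (i) with coefficients $|\xi(j)|$, and call the result $\xi'$. Then $\xi'(j)=0$ for $j\ne i$, $\xi'(i)=\xi(i)$, and $\xi'(\omega)=\xi(\omega)+O(\pi)$ uniformly on $\Xi_i$. For large $p$, compactness gives $\sigma\xi'(\omega)<0$ for all tight $(i,\omega,\sigma)$.

Hence, whenever $\xi'(\omega)\neq0$, the vector (ii) with $\sigma=\operatorname{sign}\xi'(\omega)$ is available. Subtracting these vectors with coefficients $|\xi'(\omega)|$ leaves $(\xi(i)+\pi\sum_\omega|\xi'(\omega)|)\mathbf e_i$. For large $p$ this is a positive multiple of (iii). Thus $\xi$ is a nonnegative combination of normal vectors. □

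For general constraints we use the following assumption.

**Assumption 2.1.** There is $\nu>0$ such that $\|P_z(y)-P_{z'}(y)\|\le\nu\|z-z'\|$ for all $y,z,z'\in E$.

The assumption $\|P_{K(x)}(y)-P_{K(x')}(y)\|\le\nu_0\|x-x'\|$ of [9] implies it with $\nu=\nu_0/(1+k)$. A moving set satisfies it with $\nu=2\kappa$, because $P_z(y)=m(z)+P_C(y-m(z))$.

## 3. Main results

**Algorithm 3.1** ([9]). Fix $\rho>0$ and $\epsilon\in(0,1)$. Starting from $x_0\in E$, $u_0\in T(x_0)$, $v_0\in A(x_0)$, $w_0\in S(x_0)$, put
$$g(x_{n+1})=P_{K(x_n)}[g(x_n)-\rho N(u_n,v_n,w_n)].$$
Select $u_{n+1}\in T(x_{n+1})$ with $\|u_{n+1}-u_n\|\le H(T(x_{n+1}),T(x_n))+\epsilon^{n+1}\|x_{n+1}-x_n\|$, and select $v_{n+1},w_{n+1}$ in the same way.

By Lemma 2.3, the points $z_n=g(x_n)$ satisfy $z_{n+1}=P_{z_n}(z_n-\rho Gz_n)$.

**Special case.** For a moving set, the iteration is
$$z_{n+1}=m(z_n)+P_C[z_n-\rho Gz_n-m(z_n)].\tag{5}$$

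We say that the algorithm *converges linearly* if $\|z_{n+1}-z_n\|=O(\theta^n)$ for some $\theta<1$. The increments of $x_n,u_n,v_n,w_n$ are then also $O(\theta^n)$, so all four sequences converge strongly. By (C1), Assumption 2.1 and Lemma 2.1, their limits solve (1).

We recall Theorem 3.2 of [9], with its condition on $\rho$ in the form used in its proof.

**Theorem 3.1** ([9]). *Suppose that $\rho_E(t)\le ct^2$, that $\nu_0$ is as above, and that*
$$(\delta^2-2\rho\alpha+64c\rho^2\lambda^2)^{1/2}+\nu_0<\sqrt{2k+1}.$$
*Then the sequences of Algorithm 3.1 converge strongly to a solution of (1).*

**Remark 3.1.** For $g=(1+k)I$ and $\delta=1+k$, this condition implies $2\rho a-64c\rho^2L^2>\nu$. Hence it requires $\rho a>\nu/2$ and $\nu<\tau^2/(64c)$.

The next two theorems are the main results. Recall that $\varphi(t)=4t^2/(1-t+2t^2)$.

**Theorem 3.2.** *Let $E$ be any real smooth Banach space and let $K$ be a moving set (2). Algorithm 3.1 converges linearly from every starting point in each of the following cases:*

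(a) *$Gz=a(z+b)$ for some $b\in E$, and $\varphi(\kappa)<\rho a<\varphi(1-\kappa)$;*

(b) *$25\kappa^2\le\rho a\le\tau^2/100$;*

(c) *$t\kappa^2\le\rho a\le\tau^2/100$, where $t>4$ and $\kappa$ is sufficiently small in terms of $t$ and $\tau$.*

*Proof.* Put
$$\varepsilon=\rho a\in(0,2),\qquad q=|1-\varepsilon|,\qquad\beta=\frac{\kappa}{1-\kappa}.$$
The mapping $G_0=\rho(G-aI)$ is accretive and $h$-Lipschitz, with $h=0$ in (a) and $h=2\rho L$ otherwise. The value $\varepsilon=1$ occurs only in (a), and then (5) is the iteration of a $2\kappa$-contraction. So let $\varepsilon\ne1$, and define
$$B_0=\varepsilon(1-\beta)-h\beta,\qquad
(B_1,B_2)=\begin{cases}(q\beta+h(1+\beta),\ q),&\varepsilon<1,\\ (q+h(1+\beta),\ q\beta),&\varepsilon>1.\end{cases}\tag{6}$$
We first check that in all three cases
$$\sigma:=B_0-\frac{4B_1^2}{2B_1+B_2}>0.\tag{7}$$
For $h=0$, according as $\varepsilon<1$ or $\varepsilon>1$, inequality (7) is equivalent to
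$$\varepsilon>\frac{4\beta^2}{1+\beta+2\beta^2}=\varphi(\kappa)\qquad\text{or}\qquad\varepsilon<\frac4{2+\beta+\beta^2}=\varphi(1-\kappa).\tag{8}$$
In (b), we have $\varepsilon\le1/100$ and $\kappa,h\le\sqrt\varepsilon/5$. Hence $B_0\ge\frac{46}{49}\varepsilon$, $B_1\le\frac{20}{49}\sqrt\varepsilon$ and $B_2\ge0.99$, which gives (7). In (c), it remains to consider $t\kappa^2\le\varepsilon\le25\kappa^2$. There $B_0=\varepsilon(1+O(\kappa))$, $B_1=\kappa(1+O(\kappa))$ and $B_2=1+O(\kappa)$, and (7) follows from $t>4$.

*Step 1: a recursion for pairs.* For $n\ge1$, put $m_n=m(z_{n-1})$ and $y_n=z_n-m_n\in C$. By Lemma 2.1,
$$\xi_n=(1-\varepsilon)z_{n-1}-G_0z_{n-1}-z_n$$
is normal to $C$ at $y_n$. Put
$$d_{ij}=\|y_i-y_j\|,\qquad e_{ij}=\|m_i-m_j\|,\qquad s_i=d_{i,i-1}+e_{i,i-1}\ge\|z_i-z_{i-1}\|.$$
We claim that, for $i>j\ge2$,
$$e_{ij}\le\kappa(d_{i-1,j-1}+e_{i-1,j-1}),\tag{9}$$
$$(1+q)d_{ij}\le(1-q+h)e_{ij}+qR_{ij}+h(s_i+s_j),\tag{10}$$
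where
$$R_{ij}=\begin{cases}d_{i-1,j}+d_{i,j-1}+e_{i,i-1}+e_{j,j-1},&\varepsilon<1,\\ e_{i-1,j}+e_{i,j-1}+d_{i,i-1}+d_{j,j-1},&\varepsilon>1.\end{cases}$$
Inequality (9) is the Lipschitz property of $m$. For (10), we may suppose that $d_{ij}>0$. Let $f=J(y_i-y_j)/d_{ij}$, so that $\|f\|=1$ and $f(\xi_i-\xi_j)\ge0$. The point $z'=z_{j-1}+y_i-y_j$ satisfies $f(G_0z'-G_0z_{j-1})\ge0$ and $\|z'-z_{i-1}\|\le s_i+s_j+e_{ij}$. Therefore
$$f(z_i-z_j)\le(1-\varepsilon)f(z_{i-1}-z_{j-1})+h(s_i+s_j+e_{ij}).\tag{11}$$
For any sequence $(\zeta_n)$ in $E$,
$$f(\zeta_{i-1}-\zeta_{j-1})\le\|\zeta_{i-1}-\zeta_j\|+\|\zeta_i-\zeta_{j-1}\|-f(\zeta_i-\zeta_j),\tag{12}$$
$$f(\zeta_{i-1}-\zeta_{j-1})\ge f(\zeta_i-\zeta_j)-\|\zeta_i-\zeta_{i-1}\|-\|\zeta_j-\zeta_{j-1}\|.\tag{13}$$
Write $z_n=y_n+m_n$ in (11). If $\varepsilon<1$, apply (12) to $(y_n)$ and (13) to $(-m_n)$. If $\varepsilon>1$, apply (13) to $(y_n)$ and (12) to $(-m_n)$. In both cases
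$$(1+q)d_{ij}\le-(1-q)f(m_i-m_j)+qR_{ij}+h(s_i+s_j+e_{ij}),$$
and (10) follows.

*Step 2: a comparison function.* Let $D$ be a function with $D(0)=0$. If we substitute $D(i-j)$ for $d_{ij}$ and $\beta D(i-j)$ for $e_{ij}$ throughout (10), then the left side minus the right side becomes
$$\mathcal LD(l):=B_0D(l)-2B_1D(1)-B_2D''(l),\tag{14}$$
where $l=i-j$ and $D''(l)=D(l-1)-2D(l)+D(l+1)$. Take
$$r=\frac{B_2}{2B_1+B_2},\qquad\eta=\frac{\sigma(1-r)}{4B_1},\qquad D(l)=1-r^l+\eta l.$$
Since $B_2(1-r)^2/r=2B_1(1-r)=B_0-\sigma$, we get
$$\mathcal LD(l)=\sigma(1-r^l)+\eta(B_0l-2B_1)\ge\tfrac\sigma2D(l),\qquad l\ge1.$$
As $\kappa(1+\beta)=\beta$, we can choose $\beta'>\beta$, and then $\theta\in(0,1)$, such that
$$\kappa(1+\beta')<\theta\beta',\qquad\frac{\beta'}{\beta\theta}\Big(1+q-\frac\sigma2\Big)<1+q.\tag{15}$$

*Step 3: comparison.* Let
$$M_n=\max_{1\le j<i\le n}\frac{\max\{d_{ij},\,e_{ij}/\beta'\}}{\theta^jD(i-j)},$$
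and suppose that $M_n>0$. For $2\le j<i\le n$, all indices on the right of (9) and (10) are at least $j-1$. Hence
$$e_{ij}\le\kappa(1+\beta')M_n\theta^{j-1}D(l),\qquad(1+q)d_{ij}\le\frac{\beta'}\beta M_n\theta^{j-1}\Big(1+q-\frac\sigma2\Big)D(l).$$
By (15), the maximum is not attained with $j\ge2$. For $j=1$, the triangle inequality gives
$$\max\{d_{i1},e_{i1}/\beta'\}\le M_nD(1)\theta/(1-\theta).$$
So the maximum is attained at a pair $(i,1)$ with $D(i-1)\le D(1)/(1-\theta)$. There are finitely many such pairs, independently of $n$. Thus $(M_n)$ is bounded, and $s_n=O(\theta^n)$. □

**Theorem 3.3.** *Let $a>0$, $0<\kappa<1/2$, $0<\varepsilon_0<\varphi(\kappa)$ and $\varepsilon_1>\varphi(1-\kappa)$. For all sufficiently large $p<\infty$, there are a closed convex sunny nonexpansive retract $C\subset\ell_p$, a $\kappa$-Lipschitz mapping $m:\ell_p\to\ell_p$ and points $b,z_0\in\ell_p$ with the following property. For $Gz=a(z+b)$ and every $\rho>0$ with $\rho a\notin(\varepsilon_0,\varepsilon_1)$, the sequence (5) does not converge, even weakly.*

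*Proof.* We may suppose that $\varepsilon_1<2$. Let $\Lambda$ be either $[0,\varepsilon_0]$ or $[\varepsilon_1,2]$. We first construct finite-dimensional periodic orbits for $\varepsilon=\rho a\in\Lambda\setminus\{0\}$.

*Step 1: a metric on a cycle.* We use (6) and (14) with $h=0$, but with $\beta$ slightly smaller than $\kappa/(1-\kappa)$. By (8), we can choose $\beta$ so that $B_0<4B_1^2/(2B_1+B_2)$ on $\Lambda$. The number $r_0=B_2/(2B_1+B_2)$ is constant on $\Lambda$. Choose $r\in(r_0,1)$ close to $r_0$, and put $\chi=(1-r)^2/r$. Then
$$B_0<B_2\chi<2B_1(1-r)\quad\text{on }\Lambda.$$
For an integer $n\ge4$, let
$$D(l)=(1-r^l)(1-r^{n-l}),\qquad0\le l\le n.$$
Since $D''(l)=-\chi(1+r^n-D(l))$, we have, for $n$ large,
$$-\mathcal LD(l)=(B_2\chi-B_0)D(l)+2B_1D(1)-B_2\chi(1+r^n)>0\tag{16}$$
for all $1\le l<n$ and $\varepsilon\in\Lambda$. Fix such an $n$.

The function $D$ satisfies $D(l)=D(n-l)$ and $D(0)=0$, and it is increasing and strictly concave on $[0,n/2]$. Hence $d_{ij}=D((i-j)\bmod n)$ is a translation-invariant metric on $\mathbb Z_n$, and the triangle inequality is strict for any three distinct points.

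*Step 2: one coordinate for each pair.* Order each pair of distinct elements of $\mathbb Z_n$ as $\omega=(i,j)$, with $i=j+l$ and $1\le l\le n/2$. Let $\Omega$ be the set of these ordered pairs, one for each unordered pair. For $\omega=(i,j)$, define two functions by the table below, which is consistent when $i-1=j$.

| | $j-1$ | $j$ | $i-1$ | $i$ |
|---|---|---|---|---|
| $U$ | $D(l)-D(l+1)$ | $0$ | $D(l-1)$ | $D(l)$ |
| $V$ | $D(1)$ | $0$ | $D(l)-D(1)$ | $D(l)$ |

They are chosen to give equality in (12) and (13), respectively. We have
$$U(i-1)-U(j-1)=D(l)+D''(l),\qquad V(i-1)-V(j-1)=D(l)-2D(1).\tag{17}$$
Both numbers lie in $[-D(l),D(l)]$, because $D$ is nonnegative and concave and $D(1)\le D(l)$. For the other pairs of points in the table, the $1$-Lipschitz condition for $d$ follows from the triangle inequality. Extend $U$ and $V$ to $1$-Lipschitz functions on $(\mathbb Z_n,d)$.

Put $(Y,W)=(U,V)$ if $\Lambda=[0,\varepsilon_0]$, and $(Y,W)=(V,U)$ otherwise. For $Z=Y-\beta W$, formulas (6), (14) and (17) show that the left side of
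$$(1-\varepsilon)[Z(i-1)-Z(j-1)]-[Z(i)-Z(j)]>0\tag{18}$$
equals $-\mathcal LD(l)$. So (18) holds on $\Lambda$, by (16).

The function $Y_0(t)=(d_{tj}-d_{ti})/2$ satisfies $Y_0(i)-Y_0(j)=d_{ij}$. By the strict triangle inequality, $|Y_0(t)-Y_0(t')|<d_{tt'}$ for every other pair $\{t,t'\}$ of distinct points. Replace $Y$ by $(1-\eta)Y+\eta Y_0$, with $\eta>0$ so small that (18) persists on $\Lambda$. The new $Y$ shares these two properties of $Y_0$. Set
$$y_t(\omega)=Y(t),\qquad m_t(\omega)=-\beta W(t),\qquad t\in\mathbb Z_n.$$
Doing this for every $\omega$, we obtain $\|y_i-y_j\|_\infty=d_{ij}$. The only tight triples containing $\omega=(i,j)$ are $(i,\omega,-1)$ and $(j,\omega,+1)$.

*Step 3: the set and its translation.* Apply Lemma 2.5, with $\gamma$ so close to $1$ that $\kappa'=\beta/(\gamma+\beta)<\kappa$. This gives $X$ and $C$, and extends $y_t$ by $y_t(j)=\gamma d_{tj}$. Put $m_t(j)=\beta d_{tj}$ and $z_t=y_t+m_t\in X$. Then $z_i(j)-z_j(j)=(\gamma+\beta)d_{ij}$. So the $z_t$ are distinct, and
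$$\|m_{i+1}-m_{j+1}\|_\infty\le\beta d_{ij}\le\kappa'\|z_i-z_j\|_\infty.$$
Extending each coordinate separately, we obtain $m:X\to X$ with $m(z_{t-1})=m_t$ which is $\kappa'$-Lipschitz for the maximum norm. It is $\kappa$-Lipschitz for the $p$-norm as soon as $(\dim X)^{1/p}\kappa'\le\kappa$.

*Step 4: the periodic orbit.* Put $\xi_t^\varepsilon=(1-\varepsilon)z_{t-1}-z_t$, and define $c^\varepsilon\in X$ by
$$c^\varepsilon(\omega)=\tfrac12\big(\xi_i^\varepsilon(\omega)+\xi_j^\varepsilon(\omega)\big)\ \text{ for }\omega=(i,j),\qquad c^\varepsilon(j)=1+\max_t\xi_t^\varepsilon(j)\ \text{ for }j\in\mathbb Z_n.$$
Inequality (18) says that $\xi_i^\varepsilon(\omega)>\xi_j^\varepsilon(\omega)$ for $\omega=(i,j)$. Hence $\{\xi_t^\varepsilon-c^\varepsilon:\varepsilon\in\Lambda\}$ is a compact subset of $O_t$. Let $\Xi_t\subset O_t$ be a compact neighbourhood of it, and let $p$ be large enough for Lemma 2.5 and Step 3.

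Given $\varepsilon'\in\Lambda\setminus\{0\}$, put $b=c^{\varepsilon'}/\varepsilon'$. For all $\varepsilon$ near $\varepsilon'$ and all $t$, we have $\xi_t^\varepsilon-\varepsilon b\in\Xi_t$. By Lemmas 2.1 and 2.5,
$$m(z_{t-1})+P_C[(1-\varepsilon)z_{t-1}-\varepsilon b-m(z_{t-1})]=m_t+P_C[y_t+\xi_t^\varepsilon-\varepsilon b]=z_t.$$
Thus $(z_t)$ is an orbit of (5) of period $n$ for all these $\varepsilon$.

*Step 5: all steps at once.* Take one $p$ for both choices of $\Lambda$. Countably many of the neighbourhoods in Step 4 cover $(0,\varepsilon_0]\cup[\varepsilon_1,2]$. This gives countably many finite-dimensional problems $(C^s,m^s,b^s,z_0^s)$. Add the problem $C=\mathbb R$, $m=0$, $b=0$, $z_0=1$, whose orbit consists of the powers of $1-\varepsilon$ and does not converge for $\varepsilon\ge2$.

Replacing $(C,m,b,z_0)$ by $(tC,\,t\,m(\cdot/t),\,tb,\,tz_0)$, $t>0$, multiplies the orbit by $t$ and preserves the Lipschitz constant. So we may suppose that
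$$\sum_s\big(\|P_{C^s}0\|+\|m^s(0)\|+\|b^s\|+\|z_0^s\|\big)<\infty.$$
The $\ell_p$-sum of the spaces is $\ell_p$. On it, $(m^s)$ is a $\kappa$-Lipschitz self-mapping, and $(P_{C^s})$ is a sunny nonexpansive retraction onto $\ell_p\cap\prod C^s$. The iteration acts on each summand separately. For each $\rho a\notin(\varepsilon_0,\varepsilon_1)$, it fails to converge in at least one finite-dimensional summand. □

The following corollary shows that these failures are not caused by a lack of solutions. Its proof uses a classical change of variable, as in [14].

**Corollary 3.1.** *If $K$ is a moving set and $\kappa<\tau/(1+\tau)$, then the problem has a unique solution. In particular, this holds for the problems of Theorem 3.3.*

*Proof.* The mapping $\Psi=(I-m)^{-1}$ exists, and $\Psi-I=m\circ\Psi$ is $\beta$-Lipschitz with $\beta=\kappa/(1-\kappa)<\tau$. Comparing $\Psi y$ with $\Psi y'+y-y'$, we see that the Lipschitz mapping $G\Psi$ is $(a-L\beta)$-strongly accretive. The point $z=\Psi y$ is a solution if and only if $-G\Psi y$ is normal to $C$ at $y$. Strong accretivity allows at most one such $y$. One exists by Theorem 3.2(b), applied to $G\Psi$ and the zero translation. □

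**Corollary 3.2.** *Let $0<a<L$ and $\tau/\sqrt2\le\kappa<\tau/(1+\tau)$, which is possible whenever $\tau<\sqrt2-1$. There is a uniquely solvable moving-set problem with constants $a,L,\kappa$, in a space with $\rho_E(t)\le ct^2$ for some $c$, and a starting point from which Algorithm 3.1 fails to converge for every $\rho>0$.*

*Proof.* Since $\varphi(\kappa)>4\kappa^2\ge2\tau^2$, Theorem 3.3 applies with $\varepsilon_0=2\tau^2$ and some $p\ge2$. Let $E=\ell_p\oplus_2\mathbb C$, regarded as a real space. Then $\rho_E(t)\le(p-1)t^2/2$. On $\mathbb C$, impose no constraint, put $m=0$, start at $1$, and let $G$ be multiplication by $\zeta=a+\mathrm i\sqrt{L^2-a^2}$.

The resulting operator on $E$ is $a$-strongly accretive and $L$-Lipschitz, and Corollary 3.1 applies. For $\rho a\le2\tau^2$, the first component does not converge. For $\rho a>2\tau^2$, we have $|1-\rho\zeta|>1$, and the second component is unbounded. □

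**Remark 3.2.** (a) The operator of Theorem 3.3 is $L$-Lipschitz for every $L\ge a$. Hence the constant $4$ in Theorem 3.2(c) is optimal for every $\tau$.

(b) Corollary 3.2 has no analogue in Hilbert spaces. For two points, let $\Delta$, $\Delta_1$ and $\Delta_2$ be the differences of their images under the mapping in (5), $I-\rho G$ and $m$, respectively. Then $\langle\Delta_1-\Delta,\Delta-\Delta_2\rangle\ge0$, which gives $\|\Delta\|^2\le\|\Delta_1\|^2+\|\Delta_2\|^2$. For $\rho=a/L^2$, the mapping in (5) therefore has Lipschitz constant at most $\sqrt{1-\tau^2+\kappa^2}$. This is less than $1$ for all $\kappa<\tau$.

Finally, we consider constraints which need not be translates.

**Theorem 3.4.** *Let $E$ be any real smooth Banach space, let Assumption 2.1 hold, and let*
$$200\,\nu^{3/2}\le\rho a\le\tau^2/200.$$
*Then the problem has a unique solution, and Algorithm 3.1 converges linearly from every starting point.*

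*Proof.* Put $\varepsilon=\rho a$ and $h=\rho L\ge\varepsilon$. Enlarging $\nu$, we may suppose that $200\nu^{3/2}=\varepsilon$. Then $h^2\le\nu^{3/2}$, $\nu\le(\tau/200)^{4/3}$ and $\nu^{-1/2}>20$.

Let $\xi$ be normal to $K_w$ at $z$, and let $\xi'$ be normal to $K_{w'}$ at $z'$. Put $\eta=\nu\|w-w'\|$ and $y=P_{w'}(z+t\xi)$, $t>0$. Since $P_w(z+t\xi)=z$, Assumption 2.1 and Lemma 2.1 give
$$\|y-z\|\le\eta,\qquad\langle\xi-\xi',J(y-z')\rangle\ge-\eta\|y-z'\|/t.\tag{19}$$

*Step 1: solvability.* By Corollary 3.1, for each $w$ there is a unique $z=Q(w)$ such that $-Gz$ is normal to $K_w$ at $z$. For $z'=Q(w')$ and $t=1/L$, (19) yields $a\|y-z'\|\le2L\eta$. Thus $Q$ has Lipschitz constant at most $(1+2/\tau)\nu<1$. Its fixed point $z^*$ is the unique solution.

*Step 2: distance from the solution.* We use a standard estimate for accretive mappings, cf. [10]. If $y=z-\rho(Gz-Gz')$, then
$$(1+\varepsilon)\|y-z'\|\le\|y-z'+\rho(Gy-Gz')\|=\|z-z'+\rho(Gy-Gz)\|\le(1+h^2)\|z-z'\|.$$
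So $I-\rho G$ is Lipschitz with constant $(1+h^2)/(1+\varepsilon)\le1-\varepsilon+2h^2$.

Put $\bar z_n=P_{z_n}(z^*-Gz^*/L)$, $V_n=\|z_n-\bar z_n\|$ and, in this proof, $d_{ij}=\|z_i-z_j\|$. By Assumption 2.1,
$$\|\bar z_n-z^*\|\le\nu\|z_n-z^*\|,\qquad\|z_n-z^*\|\le2V_n,\qquad\|\bar z_{n+1}-\bar z_n\|\le\nu d_{n+1,n}.$$
As $P_{z_n}$ is sunny, $\bar z_n=P_{z_n}(\bar z_n+h(z^*-\bar z_n)-\rho Gz^*)$. Nonexpansiveness now gives $\|z_{n+1}-\bar z_n\|\le(1-\varepsilon+2h^2+4h\nu)V_n$, and hence
$$V_{n+1}\le(1-\varepsilon/2)V_n+\nu d_{n+1,n}.\tag{20}$$

*Step 3: pairs of iterates.* The vector $\xi_n=z_{n-1}-\rho Gz_{n-1}-z_n$ is normal to $K_{z_{n-1}}$ at $z_n$. For $i>j\ge1$, apply (19) to $\xi_i,\xi_j$, with $t=1$ and $\eta=\nu d_{i-1,j-1}$. Let $f=J(y-z_j)/\|y-z_j\|$, with $f=0$ if $y=z_j$. Then
$$f(\xi_i-\xi_j)\ge-\eta,\qquad f(z_i-z_j)\ge d_{ij}-2\eta,$$
$$\rho f(Gz_{i-1}-Gz_{j-1})\ge-h(\eta+d_{i,i-1}+d_{j,j-1}).$$
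Together with (12), these give
$$2d_{ij}\le d_{i-1,j}+d_{i,j-1}+6\nu d_{i-1,j-1}+h(d_{i,i-1}+d_{j,j-1}).\tag{21}$$

*Step 4: comparison.* Let $l_0=\lfloor\nu^{-1/2}/4\rfloor\ge\nu^{-1/2}/5$ and $D(l)=1-(1-l/l_0)^2$ for $0\le l\le l_0$. Then $D\le1$, $D''\le-32\nu$ and $D(1)\le10\sqrt\nu$. Fix $\theta<1$ larger than both $1-3\nu$ and $1-\varepsilon/4$. Let $M_n$ be the largest of the numbers
$$\frac{5V_j}{\theta^j}\quad(0\le j\le n),\qquad\frac{d_{ij}}{\theta^jD(i-j)}\quad(0\le j<i\le n,\ i-j\le l_0).$$
For $j\ge1$, we have the following three bounds:

- By (20), $5V_j\le(1-\varepsilon/4)M_n\theta^{j-1}$.
- If $i-j<l_0$, then (21) and $h\le\sqrt\nu$ give $d_{ij}\le(1-3\nu)M_n\theta^{j-1}D(i-j)$.
- If $i-j=l_0$, then $d_{ij}\le2V_i+2V_j\le\frac45M_n\theta^j$.

So a positive maximum is attained at one of the at most $l_0+1$ terms with $j=0$. Thus $(M_n)$ is bounded, and $\|z_n-z^*\|=O(\theta^n)$. □

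**Remark 3.3.** The constants $25$, $100$ and $200$ are not optimized, and Theorem 3.4 does not contain Theorem 3.1 for all values of the parameters. By Theorem 3.3, the exponent $3/2$ in Theorem 3.4 cannot be replaced by a number larger than $2$. We do not know whether $2$ is admissible for constraints which are not translates. Our sharpness statements concern bounds that are uniform over the spaces; for a prescribed space, or a prescribed $c$, more steps may be admissible.
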